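# A Short Proof and a Correction of the Strong-Duality Criterion for Information-Theoretic Tree Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the theorem of Larsson, Maity and Tsiotras that the hard-constrained information-bottleneck tree problem has no duality gap if and only if the constraint level equals the relevant information retained by a phase-transition tree. We give a short, self-contained argument based on one telescoping sum and a splitting of the gap into two non-negative terms. The argument identifies all zero-gap levels and proves the "if" direction for every joint distribution. The "only if" direction is false as stated, already on a 4 × 4 grid. We prove that it holds exactly when, at each value of the trade-off parameter, the optimal trees retain at most two different amounts of relevant information. If every cell has positive probability, this condition holds whenever the finite node-wise critical values are distinct, and hence for almost every conditional distribution of the relevance variable. If the gap is required to be closed by a tree that Q-tree search returns, the original equivalence holds without restriction.

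## 1. Introduction

An agent with limited memory or bandwidth must decide which parts of its environment to represent in detail. The information-bottleneck (IB) principle [2] offers a criterion: compress the environment while retaining information about a relevant variable. For multi-resolution trees, this has been formulated in two ways. The work of [3] weighs the two goals with a trade-off parameter and solves the resulting problem by Q-tree search. The works [4, 5] instead impose a lower bound on the relevant information and obtain an integer program.

The authors of [1] relate these formulations through Lagrangian duality. Their main theorem [1, Theorem 5.4] describes the constraint levels at which strong duality holds. Its proof rests on the optimality of Q-tree search and a lemma imported from [3], two propositions on the Q-function, a piecewise-linear formula for the dual function, and a three-case lemma that places a dual maximizer at a phase transition. We know of no other proof in the literature.

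The tools used here are classical. That a Lagrangian minimizer solves the constrained problem at its own constraint level is due to Everett [6], and our splitting of the duality gap is the usual complementary-slackness argument [7], which also appears in [1]. Smallest optimal prunings and their nesting go back to Breiman, Friedman, Olshen and Stone [8]. Chou, Lookabaugh and Gray [9] related optimal prunings to the convex hull of the achievable rate–distortion pairs. Our telescoping sum is a tree version of a standard dynamic-programming identity, known in reinforcement learning as the performance-difference lemma [10].

This paper makes two contributions. First, we shorten the route to the strong-duality criterion. One identity describes all solutions of the soft-constrained problem, and the criterion follows without locating a dual maximizer or computing the pieces of the dual function. No result of [1] or [3] is assumed. Second, we correct the statement. Ties between trees can produce zero-gap levels that the statement in [1] omits, so it cannot be proved for all distributions. We prove it for exactly those distributions for which it is true, and give the correct set of levels for all the others.

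## 2. Preliminaries

We follow the notation of [1] and take logarithms to base 2. Let $\mathcal T_{\mathcal W}$ be the full quadtree of a $2^\ell\times2^\ell$ grid, with root $t_{\mathsf R}$, and let $\mathcal C(t)$ be the set of children of a node $t$. The finite set $\mathcal T^{\mathcal Q}$ consists of the trees obtained from the root by repeatedly *expanding* a leaf, that is, attaching all of its children. The interior nodes and the leaves of $\mathcal T$ form the sets $\mathcal N_{\rm int}(\mathcal T)$ and $\mathcal N_{\rm leaf}(\mathcal T)$. We identify each node with the set of grid cells below it.

Let $X$ be a random cell and $Y$ a finite-valued relevance variable, with joint distribution $p(x,y)$. For $\mathcal T\in\mathcal T^{\mathcal Q}$, let $T$ be the leaf of $\mathcal T$ containing $X$, and put $I_X(\mathcal T)=I(T;X)$ and $I_Y(\mathcal T)=I(T;Y)$. Since $I(T;X)=H(T)$,

$$0\le I_Y(\mathcal T)\le I_X(\mathcal T).\tag{1}$$

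By the chain rule, expanding a leaf $t$ increases these quantities by

$$\Delta I_X(t)=p(t)\,H(C\mid X\in t),\qquad \Delta I_Y(t)=p(t)\,I(C;Y\mid X\in t),$$

where $p(t)=\Pr(X\in t)$ and $C$ is the child of $t$ containing $X$. Both increments are non-negative, and both are zero if $p(t)=0$. The root alone carries no information, so

$$I_X(\mathcal T)=\sum_{t\in\mathcal N_{\rm int}(\mathcal T)}\Delta I_X(t),\qquad I_Y(\mathcal T)=\sum_{t\in\mathcal N_{\rm int}(\mathcal T)}\Delta I_Y(t).\tag{2}$$

## 3. Problem Formulation

Throughout, $0\le D\le I(X;Y)$, and a tree is *feasible* if $I_Y(\mathcal T)\ge D$. In particular, $\mathcal T_{\mathcal W}$ is feasible. The hard- and soft-constrained problems are

$$v(D)=\min\{I_X(\mathcal T):\mathcal T\in\mathcal T^{\mathcal Q},\ I_Y(\mathcal T)\ge D\},\tag{3}$$

$$f(\beta)=\min\{I_X(\mathcal T)-\beta I_Y(\mathcal T):\mathcal T\in\mathcal T^{\mathcal Q}\},\qquad\beta\ge0.\tag{4}$$

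A minimizer in (4) is called a *$\beta$-solution*. The dual function of (3) is $d(\beta)=f(\beta)+\beta D$.

**Definition 3.1.** *Strong duality holds at $D$* if $d(\beta)=v(D)$ for some $\beta\ge0$. A pair $(\mathcal T,\beta)$ *closes the gap at $D$* if $\mathcal T$ is feasible and $I_X(\mathcal T)=d(\beta)$.

Our goal is to find all levels $D$ at which strong duality holds.

## 4. Solutions of the Lagrangian Relaxation

Set $R(t;\beta)=Q(t;\beta)=0$ at the leaves of $\mathcal T_{\mathcal W}$. At its interior nodes, define recursively

$$R(t;\beta)=\Delta I_X(t)-\beta\Delta I_Y(t)+\sum_{t'\in\mathcal C(t)}Q(t';\beta),\qquad Q(t;\beta)=\min\{R(t;\beta),0\}.\tag{5}$$

Thus $Q$ is the Q-function of [1, 3], and $R$ is its value before truncation. Q-tree search starts at the root and expands a node it reaches exactly when $R(t;\beta)<0$. We denote the resulting tree by $\mathcal T_\beta$, and write $R^+=\max\{R,0\}$ and $R^-=\max\{-R,0\}$.

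**Lemma 4.1.** *For every $\mathcal T\in\mathcal T^{\mathcal Q}$ and $\beta\ge0$,*

$$I_X(\mathcal T)-\beta I_Y(\mathcal T)=Q(t_{\mathsf R};\beta)+\sum_{t\in\mathcal N_{\rm int}(\mathcal T)}R^+(t;\beta)+\sum_{t\in\mathcal N_{\rm leaf}(\mathcal T)}R^-(t;\beta).\tag{6}$$

*Consequently, $\mathcal T$ is a $\beta$-solution if and only if $R\le0$ at its interior nodes and $R\ge0$ at its leaves. The tree $\mathcal T_\beta$ is a $\beta$-solution and is contained in every other one.*

*Proof.* See Appendix A. ∎

In other words, an optimal tree has a choice only at nodes where $R=0$, and Q-tree search always resolves that choice by stopping.

## 5. Phase Transitions and Strong Duality

### A. Tree phase transitions

By induction from the leaves, each $R(t;\cdot)$ is continuous and non-increasing, with $R(t;0)\ge0$. A node $t$ is interior to $\mathcal T_\beta$ exactly when $R<0$ at $t$ and at all of its ancestors. This happens on a half-line $\beta>\theta(t)$, for some $\theta(t)\in[0,\infty]$.

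Let $\beta_1<\dots<\beta_m$ be the distinct finite values of $\theta$, and put $\beta_{m+1}=\infty$. The tree $\mathcal T_\beta$ grows with $\beta$ and changes exactly when $\beta$ passes one of $\beta_1,\dots,\beta_m$. These are the *tree phase transitions* of [1]. For $\beta\le\beta_1$ the tree is the root alone, and we set $q_0=0$. For $1\le j\le m$, let $q_j$ be the constant value of $I_Y(\mathcal T_\beta)$ on $\beta_j<\beta\le\beta_{j+1}$. Then

$$\{q_0,\dots,q_m\}=\{I_Y(\mathcal T_\beta):\beta\ge0\}.\tag{7}$$

In [1], the number $q_j$ is written $[Q_{Y,t_{\mathsf R}}]_j$ and is tabulated by an algorithm. The description above is the one used in the proof in [1, Appendix D], and we do not need the algorithm itself. Theorem 5.4 of [1] is the following assertion.

> **(S)** For every $D$, strong duality holds at $D$ if and only if $D\in\{q_0,\dots,q_m\}$.

### B. The levels at which strong duality holds

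To account for ties, let

$$\mathcal Y(\beta)=\{I_Y(\mathcal T):\mathcal T\text{ is a }\beta\text{-solution}\}.$$

**Theorem 5.1.** *For every joint distribution $p(x,y)$, the following hold.*

1. *Strong duality holds at $D$ if and only if $D\in\mathcal Y(\beta)$ for some $\beta\ge0$. In particular, it holds at each $q_j$.*
2. *Some pair of the form $(\mathcal T_\beta,\beta)$ closes the gap at $D$ if and only if $D\in\{q_0,\dots,q_m\}$.*
3. *The members of $\mathcal Y(\beta)$ that occur among the $q_j$ are exactly its minimum and its maximum. Hence (S) is true if and only if $|\mathcal Y(\beta)|\le2$ for every $\beta\ge0$.*

*Proof.* See Appendix B. ∎

By part 1, only finitely many levels have zero gap. The qualitative conclusion of [1] therefore stands: whenever $I(X;Y)>0$, strong duality fails at some feasible level.

### C. A node-wise sufficient condition

The *critical value* of an interior node $t$ of $\mathcal T_{\mathcal W}$ is $\beta^Q_{\rm cr}(t)=\sup\{\beta\ge0:Q(t;\beta)=0\}$ [1]. The next result, which is not needed for Theorem 5.1, shows that (S) typically holds.

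**Proposition 5.2.** *Suppose that $p(x)>0$ for every cell $x$.*

1. *If no two distinct nodes have the same finite critical value, then (S) is true.*
2. *Fix $p(x)$ and an alphabet for $Y$ with at least two letters. Then the hypothesis of part 1 holds for Lebesgue-almost every $p(y|x)$.*

*Proof.* See Appendix C. ∎

## 6. Numerical Examples & Discussion

Our first example shows that (S) can fail with uniform $p(x)$ and binary $Y$, the setting of the experiments in [1]. Take a $4\times4$ grid. In two quadrants, let $\Pr(Y=1\mid x)$ take the values $0,0,0,\tfrac12$. In the other two, let it take the values $1,1,1,\tfrac12$. With $h$ denoting binary entropy, the increments are:

| Node | $\Delta I_X$ | $\Delta I_Y$ |
|---|---|---|
| root | $2$ | $\eta=1-h(1/8)\approx0.4564$ |
| each quadrant | $1/2$ | $\delta=\tfrac14\big(h(1/8)-\tfrac14\big)\approx0.0734$ |

The phase transitions are $\beta_1=2/\eta\approx4.38$ and $\beta_2=1/(2\delta)\approx6.81$, and $(q_0,q_1,q_2)=(0,\eta,\eta+4\delta)$. Now take $D=\eta+\delta$, which is not on this list. A feasible tree must expand the root and at least one quadrant, and one quadrant suffices, so $v(D)=5/2$. On the other hand,

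$$d(\beta_2)=(2-\beta_2\eta)+\beta_2(\eta+\delta)=5/2.$$

Strong duality holds at $D$, contrary to (S).

One might try to repair (S) by giving tied nodes separate entries in the list. Our second example rules this out. On the same grid, give the quadrants masses $\frac1{15},\frac2{15},\frac4{15},\frac8{15}$, spread uniformly within each, and let $Y=X$. Every tree is then a $1$-solution, a degeneracy familiar from the IB problem with deterministic $Y$ [11]. If $H_0$ is the entropy of the four masses, then

$$\mathcal Y(1)=\{0\}\cup\{H_0+2k/15:k=0,\dots,15\}.$$

Strong duality holds at all 17 of these levels. A list consisting of $q_0$ and at most one entry per interior node has at most six.

The examples also locate the gap in [1, Appendix D]. There, a primal optimal tree and a phase-transition tree are shown to have equal Lagrangian values at one multiplier, and it is inferred that they have equal $I_X$ and equal $I_Y$. Two affine functions of $\beta$ that agree at one point need not coincide. In our first example, five different ones meet at $\beta_2$.

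## 7. Conclusions

We have characterized strong duality in the IB tree problem using two elementary identities. The zero-gap levels are the amounts of relevant information retained by solutions of the soft-constrained problem. Among the amounts attained at any one multiplier, the phase-transition trees supply only the smallest and the largest. The criterion of [1] is therefore correct exactly when no intermediate amount occurs. For positive cell probabilities, this is the case for almost every $p(y|x)$.

## Appendix A. Proof of Lemma 4.1

Fix $\beta$ and drop it from the notation. Since $R=R^++Q$, relation (5) reads

$$\Delta I_X(t)-\beta\Delta I_Y(t)=R^+(t)+Q(t)-\sum_{t'\in\mathcal C(t)}Q(t').$$

Sum over $t\in\mathcal N_{\rm int}(\mathcal T)$. Every node of $\mathcal T$ other than the root occurs exactly once as a child, so the $Q$-terms telescope to $Q(t_{\mathsf R})-\sum_{t\in\mathcal N_{\rm leaf}(\mathcal T)}Q(t)$. Together with (2) and $-Q=R^-$, this gives (6).

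The two sums in (6) are non-negative, and both vanish for $\mathcal T_\beta$. Hence the $\beta$-solutions are exactly the trees for which both vanish, which is the stated sign condition. Such a tree expands each of its nodes at which $R<0$, so it contains $\mathcal T_\beta$ by induction on depth. ∎

## Appendix B. Proof of Theorem 5.1

*Parts 1 and 2.* For a feasible tree $\mathcal T$ and $\beta\ge0$,

$$I_X(\mathcal T)-d(\beta)=\big[I_X(\mathcal T)-\beta I_Y(\mathcal T)-f(\beta)\big]+\beta\big[I_Y(\mathcal T)-D\big].\tag{8}$$

Both terms are non-negative. Thus $d(\beta)\le v(D)\le I_X(\mathcal T)$, and strong duality holds exactly when some pair closes the gap. Moreover,

$$(\mathcal T,\beta)\text{ closes the gap}\iff\mathcal T\text{ is a }\beta\text{-solution and }I_Y(\mathcal T)=D.\tag{9}$$

For $\beta>0$, this is read off from (8). It also holds for $\beta=0$, since by (1) a feasible $0$-solution satisfies $0\le D\le I_Y(\mathcal T)\le I_X(\mathcal T)=f(0)=0$.

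By Lemma 4.1, $\mathcal T_\beta$ is a $\beta$-solution. In view of (7), applying (9) to arbitrary trees gives part 1, and applying it to $\mathcal T_\beta$ gives part 2.

*Part 3.* Fix $\beta$. If $\gamma\le\beta$, then $\mathcal T_\gamma$ is contained in $\mathcal T_\beta$, and hence in every $\beta$-solution. By (2),

$$I_Y(\mathcal T_\gamma)\le\min\mathcal Y(\beta),$$

with equality at $\gamma=\beta$.

If $\gamma>\beta$ and $\mathcal T$ is a $\beta$-solution, compare $\mathcal T$ with $\mathcal T_\gamma$ in (4), once at $\beta$ and once at $\gamma$. Adding the two optimality inequalities gives $(\gamma-\beta)\big(I_Y(\mathcal T_\gamma)-I_Y(\mathcal T)\big)\ge0$, so

$$I_Y(\mathcal T_\gamma)\ge\max\mathcal Y(\beta).$$

For all $\gamma>\beta$ sufficiently close to $\beta$, the tree $\mathcal T_\gamma$ is one fixed tree. Letting $\gamma\downarrow\beta$ in its optimality inequalities shows that it is a $\beta$-solution, so equality holds for these $\gamma$.

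By (7), the $q_j$ that lie in $\mathcal Y(\beta)$ are therefore exactly its minimum and its maximum. By part 1, (S) says that every member of every $\mathcal Y(\beta)$ is some $q_j$. This is equivalent to $|\mathcal Y(\beta)|\le2$ for all $\beta$. ∎

## Appendix C. Proof of Proposition 5.2

*Part 1.* Let $t$ be an interior node of $\mathcal T_{\mathcal W}$. Induction in (5) shows that $R(t;\cdot)$ is concave, and $R(t;0)=\Delta I_X(t)>0$. If this continuous function has a zero, it is positive before that zero and negative after it. Therefore

$$R(t;\beta)=0\iff\beta=\beta^Q_{\rm cr}(t).\tag{10}$$

Under the hypothesis, at each $\beta$ at most one interior node has $R=0$. By Lemma 4.1, a $\beta$-solution is determined by whether it expands that node. So there are at most two $\beta$-solutions, and Theorem 5.1 gives (S).

*Part 2.* For a set $B$ of interior nodes, write $a(B)=\sum_{u\in B}\Delta I_X(u)$ and $b(B)=\sum_{u\in B}\Delta I_Y(u)$. Unrolling (5) gives $R(t;\beta)=a(B_t)-\beta b(B_t)$ for a set $B_t$ consisting of $t$ and some of its interior descendants. If distinct nodes $s,t$ share a finite critical value, then by (10)

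$$F:=a(B_t)\,b(B_s)-a(B_s)\,b(B_t)=0$$

for one of finitely many choices of $(s,t,B_s,B_t)$.

Fix such a choice. Then $F$ is a real-analytic function of $p(y|x)$ on the interior of a product of simplices, whose boundary has measure zero. A real-analytic function on a connected open subset of $\mathbb R^n$ either vanishes identically or has a zero set of measure zero [12]. It thus suffices to find one point at which $F\ne0$.

After exchanging names if necessary, $t$ is not an ancestor of $s$. Then some child $c$ of $s$ is disjoint from $t$. Let $p(y|x)$ equal one strictly positive distribution for $x\in c$, and a different strictly positive distribution elsewhere. Then $b(B_t)=0$, while $b(B_s)\ge\Delta I_Y(s)>0$ and $a(B_t)>0$. Hence $F>0$ at this point. ∎

## References

[1] D. T. Larsson, D. Maity, and P. Tsiotras, "A dual approach for hierarchical information-theoretic tree abstractions," arXiv:2512.01985, 2025.

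[2] N. Tishby, F. C. Pereira, and W. Bialek, "The information bottleneck method," in *Proc. 37th Allerton Conference on Communication, Control and Computing*, 1999.

[3] D. T. Larsson, D. Maity, and P. Tsiotras, "Q-tree search: An information-theoretic approach toward hierarchical abstractions for agents with computational limitations," *IEEE Transactions on Robotics*, vol. 36, 2020. Preprint arXiv:1910.00063.

[4] D. T. Larsson, D. Maity, and P. Tsiotras, "Information-theoretic abstractions for resource-constrained agents via mixed-integer linear programming," arXiv:2102.10015, 2021.

[5] D. T. Larsson, D. Maity, and P. Tsiotras, "A linear programming approach for resource-aware information-theoretic tree abstractions," arXiv:2208.04220, 2022.

[6] H. Everett III, "Generalized Lagrange multiplier method for solving problems of optimum allocation of resources," *Operations Research*, vol. 11, 1963.

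[7] A. M. Geoffrion, "Duality in nonlinear programming: A simplified applications-oriented development," *SIAM Review*, vol. 13, 1971.

[8] L. Breiman, J. H. Friedman, R. A. Olshen, and C. J. Stone, *Classification and Regression Trees*. Wadsworth, 1984.

[9] P. A. Chou, T. Lookabaugh, and R. M. Gray, "Optimal pruning with applications to tree-structured source coding and modeling," *IEEE Transactions on Information Theory*, vol. 35, 1989.

[10] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," in *Proc. International Conference on Machine Learning*, 2002.

[11] A. Kolchinsky, B. D. Tracey, and S. Van Kuyk, "Caveats for information bottleneck in deterministic scenarios," arXiv:1808.07593, 2018.

[12] B. S. Mityagin, "The zero set of a real analytic function," arXiv:1512.07276, 2015.
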